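# Lower Bounds for Deterministic Adaptive Relaxations in Subgradient and Extrapolated Parallel Projection Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extrapolated projection methods owe their speed to a relaxation parameter computed from the orbit. We ask whether this one scalar can be chosen well enough to match momentum methods. The answer is negative for every deterministic strategy that selects nonnegative relaxations from the data observed at the current and past iterates. For subgradient projections in infinite dimension, each such strategy fails on a smooth, strongly convex constraint of large condition number $K$: the relative error remains above $\exp(-CnK^{-3/5})$ for all $n$, whereas momentum gives the exponent $1/2$. Consequently, in dimension $O(N^2\log N)$, gradient descent with such adaptive step sizes cannot guarantee an error better than order $N^{-5/3}$ after $N$ iterations on smooth convex functions. For exact parallel projections with equal weights and relaxations in the extrapolated range, two high-dimensional polytopes with large regularity constant $\kappa$ force $\kappa^{1+\zeta}$ iterations, where $\zeta>0$ is absolute. The proofs construct convex functions that imitate a complex eigenvalue along an orbit whose steps are revealed one at a time. Expected rates of randomized strategies and line searches are not covered.**

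## I. Introduction

Many image recovery problems take the form

$$\text{Find } a^\star\in S=\bigcap_{i\in I}S_i, \tag{1}$$

where the sets $S_i$ are closed and convex in a Hilbert space $\Xi$. The extrapolated method of parallel subgradient projections (EMOPSP) of Combettes [5] solves (1) by iterating

$$(\forall n\in\mathbb N)\quad a_{n+1}=a_n+\lambda_n\Big(\sum_{i\in I_n}w_{i,n}P_{i,n}(a_n)-a_n\Big). \tag{2}$$

Here $P_{i,n}$ is an exact or subgradient projection, and $\lambda_n$ may range up to twice an extrapolation coefficient $L_n\ge1$. The simulations of [5] show that the choice of $\lambda_n$ has a dramatic effect. They raise the hope that a sufficiently good strategy removes the slowdown caused by small angles between the sets.

Momentum methods provide the benchmark. On a problem of condition number $K$, they halve the error in $O(\sqrt K)$ iterations [13]. On linear problems, relaxation alone achieves this order [18]. On nonlinear convex problems it achieves part of the gain [1], [8], and strategies that react to the orbit do better still [19]. The purpose of this paper is to prove that deterministic strategies based on the data at the iterates cannot close the gap.

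- With subgradient projections and any nonnegative relaxations, order $K^{3/5}$ iterations are needed in the worst case, in sufficiently high dimension (Theorem 1).
- Gradient descent with such step sizes cannot beat order $N^{-5/3}$ on smooth convex functions in dimension $O(N^2\log N)$ (Corollary 1). The momentum rate is $N^{-2}$.
- With exact projections, equal weights, and $\lambda_n\in[0,2L_n]$, there are two polytopes with regularity constant $\kappa$ on which $\kappa^{1+\zeta}$ iterations are needed (Theorem 2). Momentum needs $O(\kappa)$.

Section II fixes the setting and Section III reviews earlier work. Section IV builds the orbits on which the lower bounds of Section V rest. Section VI concludes. Proofs are collected in Appendix A and acronyms in Appendix B.

## II. Preliminaries

### A. General Notations

Hilbert spaces are real, with scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and distance $d$. The canonical basis of $\ell^2$ is $(e_n)_{n\ge0}$. The class $\mathcal F_K$ consists of the functions $f:\Xi\to\mathbb R$ that are $1/K$-strongly convex, have a $1$-Lipschitz gradient, and have minimum value $0$. A pair of sets $(S_1,S_2)$ with intersection $S$ is *$\kappa$-regular* if

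$$(\forall a\in\Xi)\quad d(a,S)\le\kappa\max\{d(a,S_1),d(a,S_2)\}. \tag{3}$$

### B. Convex Analysis

We use the following extension theorem of Azagra and Mudarra [2]. For finite families, see also [17].

*Fact 1:* Let $\Lambda>0$, and let $(x_k,g_k,\varphi_k)$ be any family in $\Xi\times\Xi\times\mathbb R$ such that, for all $k$ and $l$,

$$\varphi_k-\varphi_l-\langle g_l\mid x_k-x_l\rangle\ge\|g_k-g_l\|^2/(2\Lambda). \tag{4}$$

Then some convex function $\varphi:\Xi\to\mathbb R$ with $\Lambda$-Lipschitz gradient satisfies $\varphi(x_k)=\varphi_k$ and $\nabla\varphi(x_k)=g_k$ for every $k$. □

### C. Assumptions

Two instances of (2) are considered. In the first, $S=\{a\mid f(a)\le0\}$ is a single set with $f\in\mathcal F_K$. There is no freedom in the control or the weights, and (2) becomes Polyak's iteration [15]

$$a_{n+1}=a_n-\lambda_n\frac{f(a_n)}{\|\nabla f(a_n)\|^2}\nabla f(a_n). \tag{5}$$

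The *data* at $a_n$ are $(a_n,f(a_n),\nabla f(a_n))$. We allow every $\lambda_n\ge0$, so (5) is gradient descent with arbitrary nonnegative step sizes.

The second is the extrapolated parallel projection method (EPPM) of Pierra [14] on two sets, with the enlarged range of [5]:

$$a_{n+1}=a_n+\lambda_n\Big(\frac{P_1(a_n)+P_2(a_n)}2-a_n\Big),\qquad 0\le\lambda_n\le2L_n, \tag{6}$$

$$L_n=\frac{2\big(\|P_1(a_n)-a_n\|^2+\|P_2(a_n)-a_n\|^2\big)}{\|P_1(a_n)+P_2(a_n)-2a_n\|^2}. \tag{7}$$

The projections are exact, and the data at $a_n$ are $(a_n,P_1(a_n),P_2(a_n))$.

A *strategy* is any map that assigns an allowed value $\lambda_n$ to the data at $a_0,\dots,a_n$. No continuity or computability is required. It may depend on $K$, on $\kappa$, and on the total number of iterations.

## III. Relaxation Strategies

### A. Extrapolation and Centering

The experiments of [5] use $\lambda_n=L_n$, $\lambda_n=1.9L_n$, and Pierra's centering rule, which halves $L_n$ at every third iteration. All three are strategies in the above sense. So are the Barzilai–Borwein steps [4] and the adaptive steps of [11].

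Some individual rules have known slow orbits. On linear problems, full extrapolation belongs to the family whose zig-zag limit is described in [16]. Slow planar quadratics for constant relaxations in (5) are given in [9].

### B. Schedules and Adaptive Steps

For quadratics, the reciprocals of Chebyshev nodes give the order $\sqrt K$ [18]. For general smooth convex functions, long steps improve on constant ones [8]. The silver schedule [1] attains the rate $N^{-\log_2(1+\sqrt2)}\approx N^{-1.27}$ and the complexity $K^{0.787}$. The silver exponent has since been exceeded by adaptive steps [19] and by random steps [20], [21], reaching $N^{-27/20}$ in [21].

### C. Discussion

For schedules fixed in advance, Ma and Chen [10] rule out the rate $N^{-2}$, and bounds stronger than ours may hold for that narrower class. A function tailored to a known schedule, however, gives no bound for a rule that reacts to what it sees. To our knowledge, the best lower bounds valid for all strategies are the orders $\sqrt K$ and $N^{-2}$ of [12], which hold for momentum methods as well. Quadratic examples cannot improve them, because of [18].

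Three ingredients of our argument are borrowed.

- Answering queries first and identifying the problem afterwards is the resisting oracle technique of [12].
- Complex spectra are known to limit polynomial acceleration [3], [6].
- Convex interpolation of rotating orbits was used in [7] to exhibit cycles of the heavy-ball method with fixed parameters.

The new ingredient is Proposition 1, which imitates a complex eigenvalue for every sequence of steps, without knowing that sequence in advance.

## IV. Convex Orbits with a Complex Multiplier

### A. Preamble

Fix $\alpha\in\,]0,\pi/6]$ and put

$$c=\cos\alpha,\quad\sigma=\sin\alpha,\quad\tau=\tan^2\alpha,\quad\rho(s)=|1-se^{\imath\alpha}|=\sqrt{1-2cs+s^2}. \tag{8}$$

Suppose that $g$ has the same norm as $x$ and makes the angle $\alpha$ with it. Then $\|x-sg\|=\rho(s)\|x\|$, exactly as for an operator with eigenvalue $e^{\imath\alpha}$. In particular, no step annihilates $x$.

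A planar rotation is not a gradient, and a planar orbit can come back to its starting point in a way that contradicts convexity. We prevent this by continually tilting the plane of $x$ and $g$ into unused dimensions. The tilt must be gradual for very small steps, in order to keep the gradient Lipschitz.

### B. Construction

Let $\delta>0$ be small. We maintain an orthonormal triple $(u_n,v_n,b_n)$ in $\ell^2$, starting from $(e_0,e_1,e_2)$, and set

$$x_n=\|x_n\|u_n,\qquad g_n=\|x_n\|(cu_n+\sigma v_n),\qquad\varphi_n=\|x_n\|^2/(2c). \tag{9}$$

The norm $\|x_0\|>0$ is arbitrary. When a step $s=s_n\ge0$ is announced, put $\|x_{n+1}\|=\rho(s)\|x_n\|$ and

$$u_{n+1}=\frac{(1-sc)u_n-s\sigma v_n}{\rho(s)},\qquad\tilde v=\frac{s\sigma u_n+(1-sc)v_n}{\rho(s)}. \tag{10}$$

Thus $x_{n+1}=x_n-s_ng_n$. If $s\ge\delta^2$, let $\gamma=\max\{1-s/c,0\}$ and

$$v_{n+1}=\gamma\tilde v+\sqrt{1-\gamma^2}\,e_{n+3},\qquad b_{n+1}=b_n. \tag{11}$$

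If $s<\delta^2$, let $\chi=s/\sqrt{c\delta}$, $\theta=1-s/\delta$, and

$$v_{n+1}=\cos\chi\,\tilde v+\sin\chi\,b_n,\qquad b_{n+1}=\theta(\cos\chi\,b_n-\sin\chi\,\tilde v)+\sqrt{1-\theta^2}\,e_{n+3}. \tag{12}$$

The triple $(x_n,g_n,\varphi_n)$ depends only on the steps that precede $s_n$.

*Proposition 1:* Suppose that either $(\alpha,q)=(\pi/6,1)$, or $\alpha$ is sufficiently small and $2q=1+40\tau$. There exist $\delta>0$ and $\varepsilon_0\in\,]0,1]$, depending only on $\alpha$, such that for every sequence $(s_n)_{n\ge0}$ in $\mathbb R_+$ and all indices $m$ and $l$,

$$\varphi_m-\varphi_l-\langle g_l\mid x_m-x_l\rangle\ge\varepsilon_0\big(\|x_m-x_l\|^2+\|g_m-g_l\|^2\big), \tag{13}$$

$$\varphi_m^q-\varphi_l^q\ge q\,\varphi_l^{q-1}\langle g_l\mid x_m-x_l\rangle. \tag{14}$$

Inequality (13) remains valid when the triple $(0,0,0)$ is added to the family. □

### C. Superposition in a Product Space

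We now run several copies of this orbit at different scales, weighted so that no step is useful on average.

*Proposition 2:* Let $\beta=\pi/(2(\pi-\alpha))$ and $\mu\in\,]0,1[$. There exist $J\le1+\mu^{-\beta}\log(1/\mu)$ points $\xi_i\in[\mu,1]$ and weights $m_i>0$ with sum $1$ such that

$$(\forall h\ge0)\quad\sum_{i=1}^Jm_i\log\rho(h\xi_i)\ge-3\mu^\beta/\sigma. \tag{15}$$

□

Given $(h_n)_{n\ge0}$ in $\mathbb R_+$, let $(x_{i,n},g_{i,n},\varphi_{i,n})$ be the orbit with initial norm $\sqrt{m_i}$ and steps $h_n\xi_i$. In the product space $(\ell^2)^J$, define

$$\mathbf x_n=(x_{i,n})_i,\qquad\mathbf g_n=(\xi_ig_{i,n})_i,\qquad F_n=\sum_i\xi_i\varphi_{i,n}. \tag{16}$$

Then $\|\mathbf x_0\|=1$ and $\mathbf x_{n+1}=\mathbf x_n-h_n\mathbf g_n$. Jensen's inequality and (15) give

$$\|\mathbf x_n\|=\Big(\sum_im_i\prod_{k<n}\rho(h_k\xi_i)^2\Big)^{1/2}\ge\exp(-3n\mu^\beta/\sigma). \tag{17}$$

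The first $N$ steps use only $N+3$ coordinates of each factor.

## V. Lower Bounds

### A. Subgradient Projections

The angle $\alpha=\pi/6$ gives $\beta=3/5$ and leads to our main result.

*Theorem 1:* There are absolute constants $C$ and $K_0$ with the following property. Let $\Xi=\ell^2$ and $K\ge K_0$. For every strategy for (5), there exist $f\in\mathcal F_K$ and $a_0\notin S$ such that

$$(\forall n\in\mathbb N)\quad d(a_n,S)\ge\exp(-CnK^{-3/5})\,d(a_0,S). \tag{18}$$

□

A single function works for all $n$, so (18) also bounds the asymptotic rate.

*Corollary 1:* There is an absolute constant $C'>0$ with the following property. For every $N\ge2$ there is a dimension $D=O(N^2\log N)$ such that, for every strategy for (5) in $\mathbb R^D$, some convex function $f$ with $1$-Lipschitz gradient and minimum value $0$, and some $a_0$ at distance $1$ from its minimizer, satisfy

$$\min_{n\le N}f(a_n)\ge C'N^{-5/3}. \tag{19}$$

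□

### B. Exact Projections

Iteration (6) is a gradient step on the proximity function $\Phi=(d(\cdot,S_1)^2+d(\cdot,S_2)^2)/4$. This function has a $1$-Lipschitz gradient, and (3) gives $\Phi\ge d(\cdot,S)^2/(4\kappa^2)$. Nesterov's method [13] therefore halves $d(\cdot,S)$ in $O(\kappa)$ iterations.

Theorem 1 does not apply to $\Phi$, because $\sqrt\Phi$ must be convex too. Inequality (14) was included to meet this additional constraint.

*Theorem 2:* There are absolute constants $\zeta>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ there is a dimension $D$ such that, for every strategy for (6) in $\mathbb R^D$, some $\kappa$-regular pair of polytopes and some $a_0\notin S$ satisfy

$$(\forall n\le\kappa^{1+\zeta})\quad d(a_n,S)\ge d(a_0,S)/2. \tag{20}$$

□

### C. Remarks

The problem is built in response to the strategy. For a randomized strategy, we obtain a bad problem for each realization of the random choices, but no bound on the expected error for a fixed problem.

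The results concern the iterates themselves. They do not cover averages of iterates, negative relaxations, or information gathered at trial points, as in a line search. In Theorem 2 the weights are fixed, and the constant $\zeta$ is small and has not been optimized.

## VI. Conclusion

Relaxation alone attains the momentum rate on linear problems. We have shown that, on convex problems of high dimension, no deterministic choice of nonnegative relaxations from the data at the iterates does so. This holds for subgradient projections and for equally weighted exact projections in the extrapolated range, and it includes every deterministic variant of centering. For subgradient projections, the best worst-case exponent of $K$ now lies between $3/5$ and $0.787$. Its exact value and the randomized case are not settled here.

## Appendix A
## Proofs

*Proof of Proposition 1:* The case $m=l$ is trivial. Otherwise, let $y=\|x_m\|/\|x_l\|$, and let $\vartheta$ be the cosine of the angle between $g_l$ and $x_m$. By (9),

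$$\Delta_q:=\frac{\varphi_m^q-\varphi_l^q}{q\varphi_l^q}-\frac{\langle g_l\mid x_m-x_l\rangle}{\varphi_l}=2cy\big(\Theta_q(y)-\vartheta\big),\qquad\Theta_q(y):=\frac{y^{2q}+2qc^2-1}{2qcy}. \tag{A1}$$

Inequality (14) says that $\Delta_q\ge0$, and the left side of (13) is $\varphi_l\Delta_1$. For $y\neq1$, the quantity $(y^{2q}-1)/q$ increases strictly with $q$. Since $1+\tau<2q\le2$, it follows that

$$(\forall y\ne1)\quad\Theta_1(y)\ge\Theta_q(y)>\Theta_{(1+\tau)/2}(y)=cy^\tau. \tag{A2}$$

Fix $j<k$ and put

$$R=\|x_k\|/\|x_j\|,\qquad t=\sum_{j\le i<k}\min\{s_i,1\}.$$

We treat the *forward pair* $(m,l)=(k,j)$ and the *backward pair* $(m,l)=(j,k)$. Constants implied by $O(\cdot)$ depend only on $\alpha$, and not on $\delta$.

*Step 1: A planar model.* Let $z=g_j/\|g_j\|$ for the forward pair and $z=u_j$ for the backward pair. For $n\ge j$, let $(X,Y,Z)$ be the scalar products of $z$ with $(u_n,v_n,b_n)$, and put

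$$G=cX+\sigma Y,\qquad M=\sigma X-cY.$$

At time $j$ we have $Z=0$. The two pairs are described as follows.

- Forward: $(G,M)$ starts at $(1,0)$, $y=R$, and $\vartheta$ is the value of $X$ at time $k$.
- Backward: $(G,M)$ starts at $(c,\sigma)$, $y=1/R$, and $\vartheta$ is the value of $G$ at time $k$.

Each new vector $e_{n+3}$ is orthogonal to $z$. Hence $X^2+Y^2+Z^2$ is nonincreasing.

Write $\tilde Y=\langle z\mid\tilde v\rangle$, and use primes for values after a step $s$. Under (11), $(X',Y')=A_s(X,Y)$, where $A_s$ is the rotation (10) followed by $\operatorname{diag}(1,\gamma)$. The *model* is the recursion that applies $A_s$ at every step, including those with $s<\delta^2$. Note that $\|A_s\|\le1$ and $\|A_s-\mathrm{Id}\|=O(\min\{s,1\})$.

Under (12),

$$Y'=\cos\chi\,\tilde Y+\sin\chi\,Z,\qquad Z'=\theta(\cos\chi\,Z-\sin\chi\,\tilde Y). \tag{A3}$$

Thus $|Z'|\le(1-s/\delta)(|Z|+s/\sqrt{c\delta})$, and by induction $|Z|\le\sqrt{\delta/c}$. Put $W=\sqrt{\delta/c}\,Z$, so that $W=O(\delta)$. Since $\chi^2=O(\delta s)$ when $s<\delta^2$, (A3) gives

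$$Y'=\tilde Y+\chi Z+O(\delta s),\qquad W'=W-\chi Z-(s/c)\tilde Y+O(\delta s).$$

Hence $Y'+W'=\gamma\tilde Y+W+O(\delta s)$. Under (11) this holds with no error term. In both cases, $V=(X,Y+W)$ satisfies $V'=A_sV+O(\delta\min\{s,1\})$. At time $k$, therefore,

$$(X,Y+W)\text{ differs from the model by }O(\delta t). \tag{A4}$$

*Step 2: Runs in the model.* Call a step *short* if $s<c$ and *long* otherwise. A *run* is a possibly empty succession of short steps. Put $\eta=1-s/c$, so that $\rho^2=\sigma^2+c^2\eta^2$. Direct computation shows that a short step acts by

$$\rho X'=\eta X+(1-\eta)\sigma M,\qquad M'=\rho M,\qquad\rho G'=\eta G+c\sigma(1-\eta^2)M. \tag{A5}$$

A long step acts by

$$X'=-G\cos\omega+M\sin\omega,\qquad Y'=0, \tag{A6}$$

where $\omega\in\,]0,\pi/2]$ is defined by $\sin\omega=\sigma/\rho$. Runs preserve the cone $\{G\ge0,\ M\ge0\}$, on which $X=cG+\sigma M\ge0$.

For short steps we claim that

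$$\rho^{1+\tau}\ge\eta+\sigma^2(1-\eta)^2. \tag{A7}$$

Put $\nu=1-\eta\in[0,1[$. Both sides equal $1$ at $\nu=0$. The derivative in $\nu$ of the logarithm of their ratio is

$$\frac{\sigma^2(2c^2-1)\nu^2(2-\nu)}{\rho^2(1-\nu+\sigma^2\nu^2)}\ge0,$$

which proves the claim.

Let $a\in\,]0,1]$ be the product of the factors $\rho$ over a run. If the run starts from $(G,M)=(1,0)$, then (A5) and (A7) show that it ends with

$$M=0,\qquad0\le G=\prod(\eta/\rho)\le a^\tau,\qquad X=cG. \tag{A8}$$

If it starts from $(c,\sigma)$, that is, from $(X,Y)=(1,0)$, it ends with

$$M=\sigma a,\qquad0\le X\le\bar X(a):=\frac{a^\tau-\tau a}{1-\tau},\qquad0\le G\le\bar G(a):=\frac{a^\tau-2\sigma^2a}{(1-\tau)c}. \tag{A9}$$

Indeed, a further short step replaces $aX$ by $\eta aX+(1-\eta)\sigma^2a^2$. The bound on $X$ is therefore preserved provided that

$$a^{1+\tau}(\rho^{1+\tau}-\eta)\ge\sigma^2a^2(1-\eta)^2,$$

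which follows from (A7). The bound on $G$ follows from $G=(X-\sigma^2a)/c$.

We record two further bounds:

$$\bar G(a)\le ca^{-\tau},\qquad\bar G(a)\le(2c^2)^{-\tau/(1-\tau)}/c<1. \tag{A10}$$

The first is the arithmetic–geometric mean inequality $a^\tau\le(1-2\sigma^2)a^{-\tau}+2\sigma^2a$. The second is obtained by maximizing in $a$. Its value is below $1$ because $\log(2c^2)\ge(1-\tau)/2$ and $\log(1/c)<\tau/2$.

*Step 3: Constants.* Let $p=\tau/4$. One-variable maximization gives

$$E:=\max_\omega\,\cos\omega\Big(\frac{\sin\omega}\sigma\Big)^p=(1+p)^{-1/2}\Big(\frac p{(1+p)\sigma^2}\Big)^{p/2},$$

$$H:=\max_{a>0}\frac{\bar X(a)}{a^p}=\frac1{1-p}\Big(\frac{\tau-p}{\tau(1-p)}\Big)^{\frac{\tau-p}{1-\tau}},$$

$$\Gamma:=\max_{a>0}\frac{\bar G(a)}{a^p}=\frac1{(1-p)c}\Big(\frac{\tau-p}{2\sigma^2(1-p)}\Big)^{\frac{\tau-p}{1-\tau}}.$$

Define also

$$Q:=\sup_{0<a\le1,\ \omega}\ \Big(\frac{\sin\omega}{a\sigma}\Big)^p\max\{\bar G(a)\cos\omega-\sigma a\sin\omega,\ \sigma a\}\le\max\{E\Gamma,\sigma^{1-p}\},$$

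$$B_\pm:=\min_{y>0}\Theta_q(y)\,y^{\mp p}.$$

The last minima are computed from the identity

$$\min_{y>0}(y^a+\ell y^{-b})=(1+a/b)(\ell b/a)^{a/(a+b)}\qquad(a,b,\ell>0).$$

We claim that

$$Q<1,\qquad EQH<B_+,\qquad Q^2\Gamma<B_-,\qquad B_\pm>3/4. \tag{A11}$$

For $(\alpha,q)=(\pi/6,1)$ we have $p=1/12$, and the formulas give

$$E<0.915,\quad H<1.012,\quad\Gamma<1.004,\quad B_+>0.83,\quad B_->0.78.$$

To estimate $Q$, note that $\sigma^{1-p}<0.54$. For $\omega<\pi/2$, maximizing the first term of $Q$ in $a$ gives at most

$$\Gamma\cos\omega\,(2\sin\omega)^{1/12}\big(1+\tan\omega/\sqrt3\big)^{-3/8}.$$

The arithmetic–geometric mean inequality gives $1+\tan\omega/\sqrt3\ge(9/8)^{8/9}(3\sqrt3\sin\omega)^{1/9}$. The resulting bound is largest at $\sin\omega=1/5$. Hence

$$Q\le\Gamma\,(8/9)^{1/3}(24/25)^{1/2}\big(4/(15\sqrt3)\big)^{1/24}<0.875.$$

Thus $EQH<0.811$ and $Q^2\Gamma<0.769$, which proves (A11).

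Now let $2q=1+40\tau$ and $\tau\to0$. The formulas give the following limits.

| Quantity | Limit |
|---|---|
| $\tau^{-1}\log E$ | $-(1+\log4)/8=-0.298\ldots$ |
| $\tau^{-1}\log H$ | $\frac14+\frac34\log\frac34=0.034\ldots$ |
| $\tau^{-1}\log\Gamma$ | $\frac34+\frac34\log\frac38=0.014\ldots$ |
| $\tau^{-1}\log B_+$ | $\frac14+39.75\log(39/39.75)=-0.507\ldots$ |
| $\tau^{-1}\log B_-$ | $\frac34+40.25\log(39/40.25)=-0.519\ldots$ |

For small $\tau$, we therefore have $Q\le E\Gamma<1$. Both $EQH$ and $Q^2\Gamma$ are below $e^{-0.54\tau}$, whereas $B_\pm>e^{-0.53\tau}$. This proves (A11) again.

In both cases, (A11) implies $\Theta_q\ge\sqrt{B_+B_-}>3/4$ everywhere.

*Step 4: Close pairs.* We return to the actual orbit. Suppose that $t\le t_0$, where $t_0<c$ is small, so that all the steps are short. Normalize $\|x_j\|=1$ and put $t_i=s_j+\dots+s_{i-1}$. Then

$$\|g_i\|=1-ct_i+O(t^2),\qquad\varphi_{i+1}-\varphi_i=\big(-s_i+s_i^2/(2c)\big)\|g_i\|^2.$$

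For $z=g_j$, we have $\tilde Y=\sigma+O(t+\delta)>0$ throughout. By (A3), it follows that $W\le0$. Hence (A4) and (A8) give

$$\langle g_j\mid g_i\rangle/\|g_i\|\ge1-c\tau t_i-O(t^2+\delta t).$$

All sums below run over $j\le i<k$. Using $\sum s_i(t_i+s_i/2)=t^2/2$, we obtain

$$\begin{aligned}\varphi_k-\varphi_j-\langle g_j\mid x_k-x_j\rangle&=\sum s_i\Big(\langle g_j\mid g_i\rangle-\|g_i\|^2+\frac{s_i\|g_i\|^2}{2c}\Big)\\&\ge\sum s_i\Big(c(1-\tau)t_i+\frac{s_i}{2c}\Big)-O(t^3+\delta t^2)\\&\ge c(1-\tau)t^2/2-O(t^3+\delta t^2).\end{aligned}$$

For the backward pair, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\varphi_j-\varphi_k-\langle g_k\mid x_j-x_k\rangle&\ge\sum s_i\Big(\|g_i\|^2-\|g_i\|\|g_k\|-\frac{s_i\|g_i\|^2}{2c}\Big)\\&=\frac{ct^2}2-\frac{c\tau}2\sum s_i^2+O(t^3)\\&\ge c(1-\tau)t^2/2-O(t^3).\end{aligned}$$

For both pairs, $|y^2-1|=2ct+O(t^2)$. Hence $\Delta_1-\Delta_q=2(1-q)c^2t^2+O(t^3)$, and

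$$\Delta_1\ge\Delta_q\ge c^2(2q-1-\tau)t^2-O(t^3+\delta t^2). \tag{A12}$$

Fix $t_0$ and an upper bound on $\delta$ for which the right side is at least half its first term. This proves (14) for close pairs.

Moreover, $\|x_k-x_j\|\le t$. By (10)–(12), $\|g_k-g_j\|\le C_\delta t$ for a constant $C_\delta$ depending only on $\alpha$ and $\delta$. Once $\delta$ is fixed, (A12) therefore proves (13) for close pairs too.

*Step 5: Distant pairs.* Let $t\ge t_0$, and let $\vartheta^0$ be the value of $\vartheta$ in the model. We show that

$$\vartheta^0\le\Theta_q(y)-2\varepsilon_1 \tag{A13}$$

for some $\varepsilon_1\in\,]0,1/4]$ independent of the steps and of $\delta$. There are three cases.

Suppose that there is no long step. Since $\rho(s)^2\le1-cs$ for short steps, $R\le e^{-ct_0/2}$. By (A8)–(A10), $\vartheta^0\le cy^\tau$ for both pairs. Now (A13) follows from (A2), because $y$ stays away from $1$ and $\Theta_q(y)-cy^\tau\to\infty$ as $y\to0$ or $y\to\infty$.

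Suppose that there is exactly one long step. By (A6), just after it we have $Y=0$ and $X\le\sigma\le1/2$. If $X\le0$, the last run keeps $X$ and $G$ nonpositive. If $X>0$, the norm of $(X,Y)$ remains at most $1/2$. Hence $\vartheta^0\le1/2$, whereas $\Theta_q>3/4$.

Suppose that there are at least two long steps. Cut the sequence after each of them, and write $\varrho$ for the product of the factors $\rho$ over a piece. For a piece ending with a long step, $\varrho=a\sigma/\sin\omega$. By (A6), (A8), and (A9):

- The first piece of the forward pair ends with $Y=0$ and $|X|\le E\varrho^p$.
- Every other piece that ends with a long step starts and ends with $Y=0$, and multiplies $|X|$ by at most $Q\varrho^p$.
- The final run, started from $(X_*,0)$, ends with $|X|\le H\varrho^p|X_*|$ and $|G|\le\Gamma\varrho^p|X_*|$.

Since $Q<1$, we get $\vartheta^0\le EQH\,y^p$ for the forward pair and $\vartheta^0\le Q^2\Gamma\,y^{-p}$ for the backward pair. By (A11), $\vartheta^0$ is at most a fixed fraction, smaller than $1$, of $\Theta_q(y)$. This completes the proof of (A13).

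Next, the norm of $(X,Y)$ in the model tends to $0$ as $t\to\infty$, uniformly in the steps. Indeed, a large $t$ requires either a run of large total length or many long steps. In the first case $a$ is small, and (A8) or (A9) applies. In the second, (A6) and (A10) show that each piece ending with a long step, after the first, multiplies $|X|$ by at most $\max\{\max\bar G,\sigma\}<1$. Choose $t_1>t_0$ such that this norm is at most $1/8$ whenever $t\ge t_1$.

We now fix $\delta$. By (A4) and $Z=O(\sqrt\delta)$, it can be taken so small that, for $t\le t_1+1$, the actual vector $(X,Y,Z)$ is within $\min\{\varepsilon_1,1/8\}$ of the model vector $(X,Y,0)$. For $t_0\le t\le t_1$, (A13) then gives

$$\vartheta\le\Theta_q(y)-\varepsilon_1. \tag{A14}$$

If $t>t_1$, consider the first time at which the partial sum defining $t$ reaches $t_1$. The actual norm of $(X,Y,Z)$ is then at most $1/4$, and it cannot increase afterwards. Thus $\vartheta\le1/4$, and (A14) holds again.

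This proves (14). Since $\vartheta\le1$, (A2) and (A14) also give $\Theta_1-\vartheta\ge\varepsilon_1\Theta_1/(1+\varepsilon_1)$. Hence

$$\varphi_l\Delta_1\ge\frac{\varepsilon_1}{1+\varepsilon_1}\cdot\frac{\|x_m\|^2+(2c^2-1)\|x_l\|^2}{2c}.$$

As $\|g_n\|=\|x_n\|$, this implies (13) for a suitable $\varepsilon_0$.

Finally, when one of the two triples is $(0,0,0)$, the left side of (13) is $\|x_n\|^2/(2c)$ or $(2c^2-1)\|x_n\|^2/(2c)$. It suffices to decrease $\varepsilon_0$. ◊

*Proof of Proposition 2:* We have $\beta\in\,]1/2,1[$. For $|\arg w|<\pi$,

$$\int_0^\infty\log(1+sw)\,s^{-1-\beta}ds=\frac{\pi w^\beta}{\beta\sin\pi\beta}.$$

Take real parts with $w=e^{-\imath(\pi-\alpha)}$. Since $\beta(\pi-\alpha)=\pi/2$, we obtain

$$\int_0^\infty\log\rho(s)\,s^{-1-\beta}ds=0.$$

The integrand is negative on $]0,2c[$ and positive beyond. Its integral over every half-line $[s_0,\infty[$ is therefore nonnegative. Thus, if $\xi$ is a random variable with density $\beta\mu^\beta\xi^{-1-\beta}$ on $[\mu,\infty[$, then $\mathsf E\log\rho(h\xi)\ge0$ for every $h\ge0$.

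Let $\hat\xi$ be $\min\{\xi,1\}$ rounded down to the grid $\{\mu\exp(i\mu^\beta)\mid i\in\mathbb N\}$. Then

$$\mathsf E|\log\xi-\log\hat\xi|\le\mu^\beta/\beta+\mu^\beta\le3\mu^\beta.$$

Moreover, $|s\rho'(s)/\rho(s)|\le s/\rho(s)\le1/\sigma$, so $\log\rho$ is $1/\sigma$-Lipschitz as a function of $\log s$. The law of $\hat\xi$ therefore satisfies (15). ◊

*Proof of Theorem 1:* Take $\alpha=\pi/6$, $K_0=6/\varepsilon_0^2$, and $\mu=3/(\varepsilon_0^2K)$. Identify $\Xi$ with $(\ell^2)^J$. At iteration $n$, present to the strategy the data

$$\big(\mathbf x_n,\ \varepsilon_0F_n/3,\ \varepsilon_0\mathbf g_n/3\big).$$

Its answer $\lambda_n$ determines $h_n=\lambda_nF_n/\|\mathbf g_n\|^2\ge0$, and hence the next data. This defines the entire orbit, which satisfies (17).

It remains to realize these data. Consider one factor $i$, and include the zero triple. By (13), the triples

$$\big(x_{i,n},\ g_{i,n}-\varepsilon_0x_{i,n},\ \varphi_{i,n}-\varepsilon_0\|x_{i,n}\|^2/2\big)$$

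satisfy (4) with $\Lambda=2/\varepsilon_0$. Apply Fact 1 and add back $\varepsilon_0\|\cdot\|^2/2$. We obtain an $\varepsilon_0$-strongly convex function $\phi_i$ with $3/\varepsilon_0$-Lipschitz gradient. It interpolates $(x_{i,n},g_{i,n},\varphi_{i,n})_{n\ge0}$ and attains its minimum value $0$ at the origin. Hence

$$f(\mathbf x)=\frac{\varepsilon_0}3\sum_i\xi_i\phi_i(x_i)$$

belongs to $\mathcal F_K$, and $S=\{0\}$. By induction, the strategy applied to $f$ from $a_0=\mathbf x_0$ generates $a_n=\mathbf x_n$. Now (17) gives (18) with $C=6(3/\varepsilon_0^2)^{3/5}$. ◊

*Proof of Corollary 1:* Carry out the preceding construction for $N$ steps with $K=K_0N^{5/3}$, using $\mathbb R^{N+3}$ for each factor. Here $J=O(N\log N)$. For $n\le N$,

$$f(a_n)\ge\frac{\|a_n\|^2}{2K}\ge\frac{\exp(-2CK_0^{-3/5})}{2K_0}\,N^{-5/3}.$$

◊

*Proof of Theorem 2:* Put $2q=1+40\tau$ and $2r=1+42\tau$. Since $2\beta\ge1+\alpha/\pi$ and $\tau=O(\alpha^2)$, we can fix $\alpha$ so small that Proposition 1 applies and $r<\beta$.

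Let $\varepsilon\in\,]0,1/4]$ be a small constant, to be fixed independently of $\mu$. Set

$$N=\lfloor\sigma\mu^{-\beta}(\log2)/3\rfloor,$$

and work in $(\mathbb R^{N+3})^J\times\mathbb R$. By (17), $\|\mathbf x_n\|\ge1/2$ for $n\le N$.

*The data.* Define

$$\psi_n=\varepsilon F_n^r,\qquad\mathbf w_n=\varepsilon rF_n^{r-1}\mathbf g_n,\qquad\mathbf n_n=\big(\mathbf w_n,-\sqrt{1-\|\mathbf w_n\|^2}\big).$$

We have $\|\mathbf g_n\|^2\le2F_n$. As long as $\|\mathbf x_n\|\le1$, we also have $F_n\le1$, so $\|\mathbf w_n\|\le2\varepsilon$ and $\mathbf n_n$ is a well-defined unit vector.

At $a_n=(\mathbf x_n,0)$, report $\mathbf p_n=a_n-\psi_n\mathbf n_n$ as $P_1(a_n)$. Report its mirror image in the last coordinate as $P_2(a_n)$. Then $L_n=\|\mathbf w_n\|^{-2}$, and (6) reads

$$\mathbf x_{n+1}=\mathbf x_n-\lambda_n\psi_n\mathbf w_n.$$

This is a step $h_n\ge0$ of the construction (16). Furthermore,

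$$\langle\mathbf w_n\mid\mathbf x_n\rangle=2rc^2\psi_n\ge\psi_n. \tag{A15}$$

Together with $\lambda_n\le2L_n$, this gives $\|\mathbf x_{n+1}\|\le\|\mathbf x_n\|$. Thus $\|\mathbf x_n\|\le1$ throughout, and all the data are well defined.

*The sets.* Let $S_1=\operatorname{conv}\{0,\mathbf p_0,\dots,\mathbf p_N\}$, and let $S_2$ be its mirror image. To prove that $P_1(a_l)=\mathbf p_l$, it suffices to check that $\langle\mathbf n_l\mid\mathbf p-\mathbf p_l\rangle\le0$ for each generating point $\mathbf p$. For $\mathbf p=0$, this is (A15). For $\mathbf p=\mathbf p_m$, put

$$y=\frac{F_m}{F_l},\qquad\ell=\frac{\langle\mathbf g_l\mid\mathbf x_m-\mathbf x_l\rangle}{F_l},\qquad B=\frac{y^r-1}r-\ell.$$

Then

$$\langle\mathbf n_l\mid\mathbf p_m-\mathbf p_l\rangle=\psi_l\big(y^r\|\mathbf n_m-\mathbf n_l\|^2/2-rB\big).$$

Also $\|\mathbf n_m-\mathbf n_l\|^2\le\frac43\|\mathbf w_m-\mathbf w_l\|^2$, since both $\mathbf w_m$ and $\mathbf w_l$ have norm at most $1/2$. It is therefore enough to prove that $B\ge0$ and

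$$y^r\|\mathbf w_m-\mathbf w_l\|^2=O(\varepsilon^2B), \tag{A16}$$

with a constant depending only on $\alpha$, and then to fix $\varepsilon$ small.

The number $F_n^q$ is a weighted $\ell^{1/q}$ norm of the vector $(\varphi_{i,n}^q)_i$. Convexity of this norm and (14) give

$$F_m^q-F_l^q\ge F_l^{q-1}\sum_i\xi_i\varphi_{i,l}^{1-q}(\varphi_{i,m}^q-\varphi_{i,l}^q)\ge qF_l^q\,\ell.$$

Consequently,

$$B\ge\frac{y^r-1}r-\frac{y^q-1}q.$$

Since $r>q$, the right side is at least a positive constant times $(y-1)^2$ on $[1/2,2]$, and at least a positive constant times $y^r$ elsewhere. Outside $[1/2,2]$, (A16) follows from $\|\mathbf w_m-\mathbf w_l\|\le4\varepsilon$.

For $y\in[1/2,2]$, summing (13) with the weights $\xi_i\le1$ gives

$$\varepsilon_0\|\mathbf g_m-\mathbf g_l\|^2/F_l\le y-1-\ell=B+O((y-1)^2)=O(B).$$

Hence

$$\|\mathbf w_m-\mathbf w_l\|^2=\varepsilon^2r^2F_l^{2r-2}\|y^{r-1}\mathbf g_m-\mathbf g_l\|^2=O(\varepsilon^2F_l^{2r-1}B).$$

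As $F_l\le1$, this proves (A16). The reported points are thus the true projections onto $S_1$ and, by symmetry, onto $S_2$. The strategy therefore generates $a_0,\dots,a_N$ on this pair.

*Regularity.* For $n\le N$ we have $F_n\ge\mu/8$. The last coordinate of $\mathbf p_n$ is at least $\psi_n/2$, and its remaining component has norm at most $2$. Hence

$$S_1\subset\{(\mathbf x,t)\mid t\ge\varpi\|\mathbf x\|\},\qquad\varpi=\varepsilon(\mu/8)^r/4.$$

In particular, $S=\{0\}$. The function $(\mathbf x,t)\mapsto\varpi\|\mathbf x\|-t$ is $2$-Lipschitz and nonpositive on $S_1$. For $a=(\mathbf x,t)$ with $t\le0$, it follows that

$$d(a,S_1)\ge(\varpi\|\mathbf x\|+|t|)/2\ge\varpi\|a\|/2.$$

The same bound holds for $S_2$ when $t\ge0$. The pair is therefore $2/\varpi$-regular.

Given a large $\kappa$, choose $\mu$ so that $2/\varpi=\kappa$. Then $N$ is of order $\kappa^{\beta/r}$. Since $d(a_0,S)=1$ and $d(a_n,S)\ge1/2$ for $n\le N$, (20) holds for any fixed $\zeta\in\,]0,\beta/r-1[$ and all large $\kappa$. ◊

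## Appendix B
## Acronyms

| Acronym | Meaning |
|---|---|
| EMOPSP | Extrapolated method of parallel subgradient projections, (2) |
| EPPM | Extrapolated parallel projection method, (6) and (7) |
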